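\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{tikz}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}

\begin{document}

\title{A Short Proof of the Maximax Minimax Quotient Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    The Maximax Minimax Quotient Theorem of Bouvier and Ornik solves a fractional max-min program posed on a segment and a polytope: an optimal direction is parallel to the segment.
    Its original proof is a planar case analysis supported by thirteen lemmas.
    We derive the theorem from a single convex combination of two points.
    The argument applies to every convex body and to segments that are not aligned with the origin.
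    We also solve the problem in closed form when the segment is replaced by a polytope of any dimension.
\end{abstract}

\textbf{AMS Classification:} 90C32; 90C47; 52A20

\section{Introduction}

Fractional programs, whose objective is a ratio, reduce to linear programs when their data are linear \cite{charnes}. Ratios of optimal values are usually harder to handle. One such ratio was introduced by Bouvier, Xu and Ornik \cite{driftless} to measure how much a control system slows down when it loses authority over some actuators. It compares the best speed achievable in a direction $d$ when an input $x \in X$ cooperates with the control $y \in Y$ to the best speed when $x$ is adversarial.

The Maximax Minimax Quotient Theorem of Bouvier and Ornik \cite[Theorem 2]{MMQT} states that, if $X$ is a segment, this ratio is largest in one of the two directions of $X$. The symmetric case appeared in \cite{driftless}, and the general case is applied in \cite{integrators}. The only earlier proofs known to us are those of \cite{MMQT} and of the extended version of \cite{driftless}. Both rotate $d$ in a plane and track the optimizers as they pass the vertices of a polygon. In \cite{MMQT} this takes ten geometric lemmas and three continuity lemmas built around the Berge Maximum Theorem.

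We keep the two optimizers fixed instead, and change only the direction. The theorem then reduces to an inequality about two points, which holds because a convex set contains its image under a contraction toward any of its points. No result of the papers above is used.

This two-point inequality has precedents. For two opposite points in a polytope it is essentially Theorem 2 of the extended version of \cite{driftless}, proved there by rotating $d$. Its sharp constant is the exponential of the Funk distance \cite{funk, PT}, and it can also be deduced from Yamada's formula for that distance \cite[Theorem 1]{yamada}, \cite[Corollary 2.7]{PT}. We therefore do not claim it as a new fact of convex geometry. Our contribution is to prove it directly and to observe that it yields the whole theorem.

Section~\ref{sec:prelim} defines the quotient and rewrites it as a maximum over pairs of points.
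Section~\ref{sec:main} proves the theorem from one lemma, which is established in Section~\ref{sec:lemma}. The proof is complete at that point.
Section~\ref{sec:higher} treats the case $\dim X > 1$, left as future work in \cite{MMQT}, and Section~\ref{sec:example} gives two examples.

\emph{Notation:}
The Euclidean norm and scalar product of $\mathbb{R}^n$ are $\|\cdot\|$ and $\langle \cdot, \cdot \rangle$, its unit sphere is $\mathbb{S}$, and $\mathbb{R}^+ := [0,\infty)$. We write $Y^\circ$ for the interior of $Y$ in $\mathbb{R}^n$ and $[x_1,x_2]$ for the segment joining $x_1$ to $x_2$. Cited results are numbered as in the arXiv versions.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
    A \emph{convex body} is a compact convex subset of $\mathbb{R}^n$ with nonempty interior. A \emph{polytope} is the convex hull of a nonempty finite set, and its \emph{vertices} are the elements of the smallest such set.
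\end{definition}

In particular, every polytope of dimension $n$ is a convex body. Throughout the paper, $X$ is a polytope and $Y$ is a convex body with $-X \subset Y^\circ$. For $d \in \mathbb{S}$, the \emph{Maximax Minimax Quotient} of \cite{MMQT} is
\begin{equation}\label{eq:r}
    r_{X,Y}(d) := \frac{\displaystyle \max_{x \in X,\ y \in Y} \big\{ \|x + y\| : x + y \in \mathbb{R}^+d \big\} }{\displaystyle \min_{x \in X}\ \max_{y \in Y} \big\{ \|x + y\| : x + y \in \mathbb{R}^+d \big\} }.
\end{equation}
For any other nonzero vector $d$, we read $r_{X,Y}(d)$ as $r_{X,Y}(d/\|d\|)$. Substituting $x+y = td$ turns the maximum over $y$ into
\begin{equation*}
    \lambda^*(x,d) := \max \big\{ t \geq 0 : td - x \in Y \big\}, \qquad x \in X,\ d \in \mathbb{S},
\end{equation*}
which is the distance from $-x$ to the boundary of $Y$ in direction $d$. Let us check that \eqref{eq:r} makes sense.

\begin{proposition}\label{prop:defined}
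    For every $d \in \mathbb{S}$,
    \begin{enumerate}[(i)]
        \item $\lambda^*(x,d)$ exists and is positive for all $x \in X$,
        \item $\lambda^*(\cdot,d)$ has a maximum on $X$,
        \item $\lambda^*(\cdot,d)$ has a minimum on $X$, attained at a vertex.
    \end{enumerate}
\end{proposition}
\begin{proof}
    (i) The set $\{t \geq 0 : td - x \in Y\}$ is compact, and it contains all small $t > 0$ because $-x \in Y^\circ$.

    (ii) The set $\{(x,t) \in X \times \mathbb{R}^+ : td - x \in Y\}$ is nonempty and compact, so $t$ has a maximum on it.

    (iii) Let $m$ be the least value of $\lambda^*(v,d)$ over the vertices $v$ of $X$. For each vertex, $md - v$ lies between $-v$ and $\lambda^*(v,d)d - v$, hence in $Y$. Taking convex combinations gives $md - x \in Y$, and so $\lambda^*(x,d) \geq m$, for all $x \in X$.
\end{proof}

The numerator and the denominator of \eqref{eq:r} are thus the largest and the smallest value of the same positive function, so that
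\begin{equation}\label{eq:pairs}
    r_{X,Y}(d) = \max_{x,\, x' \in X}\ \frac{\lambda^*(x,d)}{\lambda^*(x',d)}.
\end{equation}

\section{The Maximax Minimax Quotient Theorem}\label{sec:main}

\begin{theorem}[Maximax Minimax Quotient Theorem]\label{thm:main}
    Let $X = [x_1,x_2]$ with $x_1 \neq x_2$, let $Y$ be a convex body with $-X \subset Y^\circ$, and let $u := (x_2 - x_1)/\|x_2 - x_1\|$. Then
    \begin{equation*}
        \max_{d \in \mathbb{S}}\ r_{X,Y}(d) = \max \big\{ r_{X,Y}(u),\ r_{X,Y}(-u) \big\}.
    \end{equation*}
    In particular, if $X$ lies on a line through the origin and $x_2 \neq 0$, this maximum equals $\max \big\{ r_{X,Y}(x_2),\ r_{X,Y}(-x_2) \big\}$.
\end{theorem}
\begin{proof}
    Let $d \in \mathbb{S}$, and let $x, x' \in X$ attain the maximum in \eqref{eq:pairs}. Since $X$ is a segment, $x - x' \in \mathbb{R}^+ e$ for some $e \in \{u, -u\}$. Lemma~\ref{lemma:two points} below, followed by \eqref{eq:pairs} for the direction $e$, gives
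    \begin{equation*}
        r_{X,Y}(d) = \frac{\lambda^*(x,d)}{\lambda^*(x',d)} \leq \frac{\lambda^*(x,e)}{\lambda^*(x',e)} \leq r_{X,Y}(e).
    \end{equation*}
    As $\pm u \in \mathbb{S}$, the first claim follows. Under the hypotheses of the second, $x_2/\|x_2\| = \pm u$.
\end{proof}

When $Y$ is a polytope, the second claim is Theorem 2 of \cite{MMQT}. The hypothesis on $X$ is written there as $\dim X = 1$, and is used in the sense that $X$ spans a line: the vectors $x_1$ and $x_2$ are taken to be collinear, whether or not $0 \in X$ \cite[proofs of Lemmas 1 and 10]{MMQT}. This reading is necessary. Section~\ref{sec:example} shows that for other segments the directions $\pm x_2$ can fail to be optimal, in which case they must be replaced by $\pm u$.

\section{Supporting Lemma}\label{sec:lemma}

It remains to prove the two-point inequality. The ray from $-x$ through $-x'$ leaves $Y$ at some point $z$, and we contract $Y$ toward $z$ until $-x$ lands on $-x'$.

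\begin{lemma}\label{lemma:two points}
    Let $x, x' \in X$ satisfy $x - x' = \ell e$ with $\ell \geq 0$ and $e \in \mathbb{S}$. Then, for all $d \in \mathbb{S}$,
    \begin{equation}\label{eq:two points}
        \frac{\lambda^*(x,d)}{\lambda^*(x',d)} \ \leq\ 1 + \frac{\ell}{\lambda^*(x',e)} \ \leq\ \frac{\lambda^*(x,e)}{\lambda^*(x',e)}.
    \end{equation}
\end{lemma}
\begin{proof}
    Let $L := \lambda^*(x',e) > 0$. By definition of $\lambda^*$, the set $Y$ contains the two points
    \begin{equation*}
        y := \lambda^*(x,d)\, d - x \qquad \text{and} \qquad z := Le - x' = (L + \ell)e - x.
    \end{equation*}
    The last expression shows that $\lambda^*(x,e) \geq L + \ell$, which is the second inequality.
    Now let $s := L/(L+\ell) \in (0,1]$, so that $(1-s)(L+\ell) = \ell$. By convexity, $Y$ contains
    \begin{equation*}
        sy + (1-s)z = s\lambda^*(x,d)\, d + \ell e - x = s \lambda^*(x,d)\, d - x'.
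    \end{equation*}
    Hence $\lambda^*(x',d) \geq s \lambda^*(x,d)$, which is the first inequality.
\end{proof}

This finishes the proof of Theorem~\ref{thm:main}.

\section{Extension to Higher Dimensions}\label{sec:higher}

We now let $X$ have any positive dimension, and take $Y$ to be a polytope written as
\begin{equation*}
    Y = \big\{ y \in \mathbb{R}^n : \langle a_i, y \rangle \leq b_i \ \text{ for } i = 1, \dots, k \big\}, \qquad a_i \neq 0.
\end{equation*}
The affine functions $h_i(x) := b_i + \langle a_i, x \rangle$ are positive on $X$ because $-X \subset Y^\circ$. Each of them attains its extrema over $X$ at vertices.

\begin{theorem}\label{thm:higher}
    Assume that $X$ is not a single point. Let $R$ be the maximum of $h_i(v)/h_i(w)$ over all indices $i$ and all vertices $v, w$ of $X$, and let $(j,v,w)$ attain it. Then $v \neq w$ and
    \begin{equation*}
        \max_{d \in \mathbb{S}}\ r_{X,Y}(d) = r_{X,Y}(v - w) = R.
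    \end{equation*}
\end{theorem}
\begin{proof}
    The condition $td - x \in Y$ means that $t \langle a_i, d \rangle \leq h_i(x)$ for all $i$. For $x, x' \in X$ we have $h_i(x) \leq R\, h_i(x')$, so $td - x \in Y$ implies $(t/R)d - x' \in Y$. Thus $\lambda^*(x,d) \leq R\, \lambda^*(x',d)$, and \eqref{eq:pairs} gives $r_{X,Y}(d) \leq R$ for all $d \in \mathbb{S}$.

    Since $Y$ is bounded, the vectors $a_i$ span $\mathbb{R}^n$, so some $h_i$ is not constant on $X$. Hence $R > 1$ and $v \neq w$. Write $v - w = \ell e$ with $\ell > 0$ and $e \in \mathbb{S}$, and let $L := \lambda^*(w,e)$. From $Le - w \in Y$ we get $L \langle a_j, e \rangle \leq h_j(w)$. The second inequality of \eqref{eq:two points} then yields
    \begin{equation*}
        R = 1 + \frac{\ell \langle a_j, e \rangle}{h_j(w)} \leq 1 + \frac{\ell}{L} \leq \frac{\lambda^*(v,e)}{\lambda^*(w,e)} \leq r_{X,Y}(e). \qedhere
    \end{equation*}
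\end{proof}

Both theorems have a natural reading in Funk geometry. In the notation of Lemma~\ref{lemma:two points}, the Funk distance in $Y^\circ$ from $-x$ to $-x'$ is $\log\big( \|z + x\| / \|z + x'\| \big) = \log(1 + \ell/L)$ \cite[Definition 2.1]{PT}. By \eqref{eq:pairs} and \eqref{eq:two points}, the logarithm of the optimal quotient is therefore the Funk diameter of $-X$. The value $R$ corresponds to the known formula for the Funk distance in a polytope \cite[Example 4.1]{PT}.

\section{Illustration}\label{sec:example}

We first revisit the example of \cite{MMQT}, where $x_1 = (0,-1/2)$, $x_2 = (0,1)$ and $Y$ is the hexagon with vertices $(\pm 1, \pm 2)$ and $(\pm 3, 0)$. Here $u = (0,1)$. For $x = (0,\xi) \in X$ we have $\lambda^*(x,\pm u) = 2 \pm \xi$, so $r_{X,Y}(u) = 2$ and $r_{X,Y}(-u) = 5/2$. By Theorem~\ref{thm:main}, the optimal quotient is $5/2$.

Figure~\ref{fig:contraction} shows Lemma~\ref{lemma:two points} for $x = x_1$, $x' = x_2$ and $e = -u$, for which $z = (0,-2)$ and $s = 2/5$. The contraction sends each segment of $Y$ starting at $-x_1$ to a parallel segment of $Y$ starting at $-x_2$ and $2/5$ as long.

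\begin{figure}[htbp!]
    \centering
    \begin{tikzpicture}[scale = 1.3]
        \draw (-1,2) -- (1,2) -- (3,0) -- (1,-2) -- (-1,-2) -- (-3,0) -- cycle;
        \node at (-2.3,1.2) {$Y$};
        \draw[fill = gray!15] (-0.4,-0.4) -- (0.4,-0.4) -- (1.2,-1.2) -- (0.4,-2) -- (-0.4,-2) -- (-1.2,-1.2) -- cycle;
        \draw[very thick] (0,0.5) -- (0,-1);
        \draw[dashed] (0,-1) -- (0,-2) -- (2.5,0.5);
        \draw[->, red, thick] (0,0.5) -- (2.5,0.5);
        \node[above, red] at (1.2,0.5) {$\lambda^*(x_1,d)$};
        \draw[->, blue, thick] (0,-1) -- (1,-1);
        \draw[blue, dotted, thick] (1,-1) -- (2,-1);
        \fill (0,0.5) circle (1.2pt) node[left] {$-x_1$};
        \fill (0,-1) circle (1.2pt) node[left] {$-x_2$};
        \fill (0,-2) circle (1.2pt) node[below] {$z$};
        \fill (2.5,0.5) circle (1.2pt) node[above right] {$y$};
        \draw[|->] (3.3,0.5) -- (4.3,0.5);
        \node[above] at (3.8,0.5) {$d$};
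    \end{tikzpicture}
    \caption{The contracted copy $sY + (1-s)z$, in gray, stays inside $Y$. The blue arrow is the image of the red one and ends at $sy + (1-s)z$.}
    \label{fig:contraction}
\end{figure}

Our second example shows why the formulation with $\pm x_2$ needs $X$ to be aligned with the origin. Take $Y = [-2,2]^2$, $x_1 = (1,1)$ and $x_2 = (0,1)$, so that $u = (-1,0)$. For $x = (\xi,1) \in X$ we have $\lambda^*(x,x_2) = 3$, $\lambda^*(x,-x_2) = 1$ and $\lambda^*(x,u) = 2 - \xi$. Hence $r_{X,Y}(\pm x_2) = 1$, whereas $r_{X,Y}(u) = 2$.

\section{Conclusion}

The Maximax Minimax Quotient is a maximum of ratios indexed by pairs of points of $X$, and convexity makes each ratio largest along the line joining its two points. When $X$ is a segment all these lines coincide, which proves the theorem of Bouvier and Ornik for every convex body $Y$. When $X$ is a polytope of higher dimension and $Y$ is a polytope, an optimal direction joins two vertices of $X$, and the optimal value can be read from the inequalities defining $Y$.

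\end{document}
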